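\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\e}{E}
\newcommand{\p}{P}
\newcommand{\cS}{\mathcal S}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\Lip}{\mathrm{Lip}}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\large\bf CROSS-VALIDATION AND ORACLE CONSTANTS\\ FOR BETA KERNEL DENSITY ESTIMATORS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
We study the choice of the bandwidth of beta kernel estimators on $[0,1]$, and of their Dirichlet version on a simplex of any dimension. Least-squares cross-validation over all bandwidths in $(0,1]$ is shown to be asymptotically optimal in $L^2$, in probability, for every non-uniform square integrable density. Yet its $L^p$ risk is infinite for all $p\ge2$ and all sample sizes, as soon as the support reaches the boundary. On H\"older classes of regularity at most two it is adaptively minimax if $p<2$, and also for $p=2$ once very small bandwidths are excluded. For $p\neq2$, no estimator matches the best bandwidth at every non-uniform H\"older continuous density, and we compute the loss exactly. For bounded densities and up to a polynomially small remainder, the smallest factor within which an arbitrary estimator can approach the $L^p$ risk of the best beta kernel estimator is the norm of $Y\mapsto Y-\e Y$ on $L^p$, $1\le p<\infty$. No remainder is needed if $p\le2$ and the density is not uniform.
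\end{quotation}

\section{Introduction}

The subject of this paper is the choice, from the data, of the bandwidth of a beta kernel estimator.

Chen (1999) proposed these estimators for densities on $[0,1]$, and their version on a simplex goes back to Aitchison and Lauder (1985). The kernel narrows near the boundary, which removes the boundary bias of ordinary kernels. Bertin and Klutchnikoff (2011) showed that a suitable bandwidth gives the minimax rate for regularities at most $2$ and small values of $p$, and that no deterministic bandwidth does so in $L^p$ for $p\ge4$. See Bertin, Genest, Klutchnikoff and Ouimet (2023) for a corrected range of $p$ and for the simplex. The suitable bandwidth depends on the unknown regularity. The first of these papers therefore asked for data-driven rules, and named cross-validation and Lepski's method.

Lepski's method was studied by Bertin and Klutchnikoff (2014). In dimension $d$, Bertin et al.\ (2023, Remark~2) describe a related rule which is rate optimal in $L^2$ for regularities in $(d/2,2]$. Cross-validation, due to Rudemo (1982) and Bowman (1984), is widely used in practice. It was analyzed for asymmetric kernels by Bouezmarni and Rombouts (2010) under smoothness assumptions. For ordinary kernels, Stone (1984) proved that it is asymptotically as good in $L^2$ as the best bandwidth, for bounded densities with bounded marginals. Lerasle, Magalh\~aes and Reynaud-Bouret (2016) give non-asymptotic results of this kind for finite families of kernels and bounded densities.

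For other losses, the known guarantees involve a factor larger than one. Devroye and Lugosi (1996) obtained the factor $3$ for ordinary kernels in $L^1$. For $L^p$, see Goldenshluger (2009) and Goldenshluger and Lepski (2011). In $L^1$, the best factor that an arbitrary estimator can guarantee against an arbitrary finite family of densities is $2$ (Chan, Diakonikolas, Servedio and Sun, 2014; Bousquet, Kane and Moran, 2019). To our knowledge, the best factor against a kernel family had not been determined for any $p\ne2$.

We work on $\cS=\{(t_0,\dots,t_d):t_i\ge0,\ \sum t_i=1\}$, $d\ge1$, equipped with its uniform probability measure. The case $d=1$ is the interval $[0,1]$. We observe i.i.d.\ variables $X_1,\dots,X_n$, $n\ge2$, with density $f$ on $\cS$. For $1\le p<\infty$, the risk of an estimator $\tilde f_n$ is
\[
R_n(\tilde f_n,f)=\bigl(\e_f\|\tilde f_n-f\|_p^p\bigr)^{1/p}.
\]
Let $m$ be the largest integer smaller than $\beta>0$. The class $\Sigma(\beta,L)$ consists of the densities whose derivatives of order $m$ are H\"older with exponent $\beta-m$ and constant $L$. The supremum of the risk over this class is denoted by $R_n(\tilde f_n,\beta,L)$. Its infimum over all estimators is of order $\varphi_n(\beta)=n^{-\beta/(2\beta+d)}$ (Bertin et al., 2023, Equation~(3)).

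Theorem~\ref{th:stone} states that cross-validation is asymptotically optimal in $L^2$, in probability, for every non-uniform $f\in L^2$. Neither smoothness nor boundedness is assumed, and outside $L^2$ the loss is infinite. Theorems~\ref{th:oracle} and~\ref{th:minimax} answer the minimax question for $\beta\le2$. Unrestricted cross-validation attains $\varphi_n(\beta)$ if and only if $p<2$, and a polynomial lower limit on the bandwidth recovers $p=2$. Theorems~\ref{th:lower} and~\ref{th:upper} show that Theorem~\ref{th:stone} has no analogue for $p\ne2$, whatever the method. They identify the best constant in an $L^p$ oracle inequality for bounded densities, with a polynomially small remainder.

Two questions remain open. The estimator which attains the best constant combines several beta kernel estimators, and we do not know whether selecting a single bandwidth can do as well when $p\ne2$. Also, for $p>2$, we do not show that the remainder is negligible at every non-uniform density.

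Section~2 defines the estimators and states the results. The proofs are in Section~3.

\section{Main results}

We first define the estimators and the selection rule.

\begin{definition}
For $0<b\le1$ and $t,x\in\cS$, set
\[
K_{t,b}(x)=\frac{\Gamma(1/b+d+1)}{d!\,\prod_{i=0}^d\Gamma(t_i/b+1)}\prod_{i=0}^dx_i^{t_i/b},
\qquad
\hat f_b(t)=\frac1n\sum_{k=1}^nK_{t,b}(X_k).
\]
The cross-validation criterion is
\[
\CV(b)=\|\hat f_b\|_2^2-\frac{2}{n(n-1)}\sum_{k\ne l}K_{X_k,b}(X_l).
\]
We denote by $\hat b$ any measurable minimizer of $\CV$ on $(0,1]$, and by $\hat b_\kappa$ any measurable minimizer on $[n^{-\kappa},1]$, where $\kappa>0$.
\end{definition}

\begin{remark}
The function $K_{t,b}$ is the Dirichlet density with parameters $t_i/b+1$. For $d=1$, $\hat f_b$ is Chen's estimator. Almost surely the observations are distinct interior points. Then $\CV$ is continuous and tends to $+\infty$ at $0$, so that $\hat b$ exists.
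\end{remark}

Our first result is positive. It excludes only the uniform density, for which every $\hat f_b$ is unbiased.

\begin{theorem}\label{th:stone}
Let $f\in L^2$ be a non-uniform density. Then, as $n\to\infty$,
\[
\frac{\|\hat f_{\hat b}-f\|_2}{\inf_{0<b\le1}\|\hat f_b-f\|_2}\longrightarrow1\quad\text{in probability.}
\]
\end{theorem}

For bounded densities there is a version in expectation.

\begin{theorem}\label{th:oracle}
Set $M\ge1$ and $\kappa>0$. There is a constant $C=C(d,M,\kappa)$ such that, for all densities $f\le M$, all $n\ge2$ and all $0<\varepsilon\le1$,
\[
\e_f\|\hat f_{\hat b_\kappa}-f\|_2^2\le(1+\varepsilon)\,\e_f\inf_{n^{-\kappa}\le b\le1}\|\hat f_b-f\|_2^2+\frac{C\log n}{\varepsilon n}.
\]
Consequently, if $\kappa\ge2/d$, $1\le p\le2$ and $0<\beta\le2$, then $R_n(\hat f_{\hat b_\kappa},\beta,L)=O(\varphi_n(\beta))$.
\end{theorem}

The next theorem shows that the lower limit on the bandwidth cannot be dropped.

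\begin{theorem}\label{th:minimax}
\begin{enumerate}[i)]
\item Set $1\le p<2$ and $0<\beta\le2$. Then $R_n(\hat f_{\hat b},\beta,L)=O(\varphi_n(\beta))$.
\item Set $p\ge2$. For every $n\ge2$ and every density $f$ whose support meets the boundary of $\cS$, in particular for the uniform density, $R_n(\hat f_{\hat b},f)=\infty$.
\end{enumerate}
\end{theorem}

We turn to arbitrary methods and losses. Define
\[
\gamma_p=\sup_Y\frac{\|Y-\e Y\|_p}{\|Y\|_p},
\]
where $Y$ runs over the nonzero real random variables in $L^p$. It is known (Franchetti, 1990; M\'ori, 2009) that $\gamma_1=2$ and that, for $p>1$,
\[
\gamma_p=\max_{0\le u\le1}\bigl(u^{p-1}+(1-u)^{p-1}\bigr)^{\frac1p}\bigl(u^{\frac1{p-1}}+(1-u)^{\frac1{p-1}}\bigr)^{1-\frac1p}.
\]
Thus $\gamma_2=1$, and $\gamma_p>1$ for all $p\ne2$.

\begin{theorem}\label{th:lower}
Set $1\le p<\infty$, $0<\gamma<\gamma_p$, $0<\beta<1$ and $a>2\beta/(4\beta+d)$. Let $L$ be large enough, depending on $d$ and $\beta$. For any sequence of estimators $(\tilde f_n)$, there is a non-uniform $f\in\Sigma(\beta,L)$ such that, for infinitely many $n$,
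\begin{equation}\label{eq:low1}
R_n(\tilde f_n,f)>\gamma\inf_{0<b\le1}R_n(\hat f_b,f)+n^{-a}.
\end{equation}
There is also a non-uniform $f\in\Sigma(\beta,L)$ such that, for infinitely many $n$,
\begin{equation}\label{eq:low2}
\p_f\Bigl(\|\tilde f_n-f\|_p>\gamma\inf_{0<b\le1}\|\hat f_b-f\|_p\Bigr)>\frac13.
\end{equation}
\end{theorem}

Every $a>0$ is allowed in \eqref{eq:low1} if $\beta$ is small. The constant in the following theorem is therefore the best possible.

\begin{theorem}\label{th:upper}
Set $1\le p<\infty$. There are estimators $(\tilde f_n)$ and a constant $C$, depending only on $p$ and $d$, such that for every bounded density $f$, as $n\to\infty$,
\[
R_n(\tilde f_n,f)\le(\gamma_p+o(1))\inf_{0<b\le1}R_n(\hat f_b,f)+(\log n)^Cn^{-1/\max(2,p)}.
\]
If moreover $p\le2$ and $f$ is not uniform, then
\[
\limsup_{n\to\infty}\frac{R_n(\tilde f_n,f)}{\inf_{0<b\le1}R_n(\hat f_b,f)}\le\gamma_p.
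\]
\end{theorem}

The proof of Theorem~\ref{th:stone} starts from Stone's comparison of the criterion with the loss. The new difficulty is at the vertices. An ordinary kernel of width $\sqrt b$ maps $L^2$ into $L^\infty$ with norm of order $b^{-d/4}$. For the beta kernel this norm is of order $b^{-d/2}$, and the direct bound on the fluctuations of $\CV$ is then as large as the loss itself. A maximum principle shows that the order $b^{-d/2}$ is not reached at a density whose bias is small.

Theorem~\ref{th:minimax}~ii) is also a boundary effect. With an ordinary kernel, the number of ties needed to send the criterion to $-\infty$ is proportional to $n$ (Silverman, 1986, Section~3.4.3). Here an observation close to the boundary can outweigh all the others, and a single near tie is enough.

In Theorem~\ref{th:lower}, we add to a smooth density an oscillation which is too fast to be detected. A good estimator must return the local mean of the perturbed density. For $p\neq2$, the best constant approximation of a skewed oscillation is not its mean, and we arrange for the bias of one $\hat f_b$ to supply the difference. Theorem~\ref{th:upper} reverses this argument, by constructing an estimator whose error is nearly centered on suitable partitions.

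\section{Proofs}

The letters $C$ and $c$ denote positive constants, independent of $n$ and $b$, whose values may vary. We identify a kernel $H(t,x)$ with the operator $Hg(t)=\int H(t,x)g(x)dx$, and write $H^*$ for its transpose. Set $K_b(t,x)=K_{t,b}(x)$ and
\[
B_b=K_bf-f,\qquad s_b=\frac1{nb^{d/2}},\qquad Q(b)=\|B_b\|_2^2+s_b,\qquad \ISE(b)=\|\hat f_b-f\|_2^2.
\]
We write $\min x$ for the smallest coordinate of $x$, and $I_j=[2^{-j-1},2^{-j}]$ for $j\ge0$.

\subsection{Proof of Theorem~\ref{th:stone}}

We use three lemmas, which are proved in Subsections~3.5 to~3.7. The first describes the kernel in terms of
\[
\rho(t,x)^2=\sum_{i=0}^d(\sqrt{t_i}-\sqrt{x_i})^2,\qquad
v_b(t)=b^{d/2}\prod_{i=0}^d\sqrt{t_i+b},\qquad
D_b(x)=\int K_{t,b}(x)^2dt.
\]

\begin{lemma}\label{lem:kernel}
Set $G_b(t,x)=C_0\{v_b(t)v_b(x)\}^{-1/2}\exp(-c_0\rho(t,x)^2/b)$, for suitable $C_0,c_0>0$.
\begin{enumerate}[i)]
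\item If $H_b$ is one of $K_b$, $K_b^*$, $K_b^*K_b$, then $|H_{b'}|+|b'\partial_{b'}H_{b'}|\le G_b$ for $b/2\le b'\le b\le1$.
\item We have $cb^d\le v_b\le Cb^{d/2}$, $\|1/v_b\|_1\le Cb^{-d/2}$ and $\|1/v_b\|_3\le Cb^{-2d/3}$.
\item For $r>0$, $\int G_b(t,x)^rdx\le C_rv_b(t)^{1-r}$. Hence $G_b$ is bounded on $L^p$, $1\le p\le\infty$, uniformly in $b$, and
\[
|G_bg(t)|\le Cv_b(t)^{-1/2}\|g\|_2\le Cb^{-d/2}\|g\|_2.
\]
\item For $r>0$, $\int|x-t|^rK_{t,b}(x)dx\le C_rb^{r/2}$. Hence $\|B_b\|_p\to0$ as $b\to0$ if $f\in L^p$, $p<\infty$.
\item For $a>0$, $D_b(x)\ge c_ab^{-d/2}$ whenever $\min x\ge ab$.
\item Set $h(x)=\prod_ix_i^{-1/2}$. As $b\to0$, locally uniformly in the interior of $\cS$,
\[
K_{x,b}(x)\sim(2\pi b)^{-d/2}h(x)/d!\qquad\text{and}\qquad D_b(x)\sim2^{-d/2}K_{x,b}(x).
\]
\end{enumerate}
\end{lemma}

The second lemma draws two consequences from a small bias.

\begin{lemma}\label{lem:bias}
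For every density $f\in L^2$ and all $0<b\le1$,
\begin{align}
\|f-1\|_2&\le Cb^{-d-3}\|B_b\|_2,\label{eq:sat}\\
\|K_bf\|_\infty&\le Cb^{-d/2}\bigl(\|B_b\|_2+b\bigr)^{1/5},\label{eq:peak}
\end{align}
where $C$ depends only on $d$ and $\|f\|_2$.
\end{lemma}

The third compares the criterion with the loss. Set $\nu(g)=n^{-1}\sum_kg(X_k)-\int gf$ and
\[
U(H)=\frac1{n(n-1)}\sum_{k\ne l}\Bigl\{H(X_k,X_l)-Hf(X_k)-H^*f(X_l)+\int fHf\Bigr\}.
\]
Given a compact interval $I\subset(0,1]$, let $b_*$ minimize $Q$ on $I$ and define
\begin{gather*}
W(b)=|U(K_b)|+|U(K_b^*K_b)|+|\nu(K_bf-K_{b_*}f)|+|\nu(K_b^*B_b)|,\\
\Delta_\varepsilon=\sup_{b\in I}\bigl(W(b)-\varepsilon Q(b)\bigr)_+.
\end{gather*}

\begin{lemma}\label{lem:cv}
Let $f\in L^2$. There is an event $\mathcal E$ with $\p(\mathcal E^c)\le e^{-n/8}$ such that the following holds, with constants depending only on $d$ and on an upper bound for $\|f\|_2$.
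\begin{enumerate}[i)]
\item On $\mathcal E$, $\|\hat f_b\|_2^2\ge cs_b$ for all $b$.
\item On $\mathcal E$, if $0<\varepsilon\le c$ and $\tilde b$ minimizes $\CV$ on $I$, then
\[
\ISE(\tilde b)\le(1+C\varepsilon)\inf_I\ISE+C\Bigl(\Delta_\varepsilon+\frac1n\Bigr),\qquad
Q(b_*)\le C\Bigl(\inf_I\ISE+\Delta_\varepsilon+\frac1n\Bigr).
\]
\item If $H_b=K_b$ or $K_b^*K_b$, then $\e\sup_{b/2\le b'\le b}U(H_{b'})^2\le Cn^{-2}\int f^2/v_b$.
\item There are variables $Y_j\ge1$ with $\e Y_j\le C$ such that $\|\hat f_{\hat b}\|_2^2\le CY_j$ on $\{\hat b\in I_j\}$.
\end{enumerate}
\end{lemma}

Let us prove the theorem. Constants may now depend on $f$. Fix a large number $\Theta$, take $I=\{b\le1:s_b\le\Theta\}$, and set $q=Q(b_*)$. By Lemma~\ref{lem:kernel}~iv), $q\to0$. Since $f$ is not uniform, \eqref{eq:sat} gives $b_*\le Cq^{1/(2d+6)}$. As $b_*^{-d/2}\le nq$, we deduce that $1/n=o(q)$ and, by \eqref{eq:peak}, that
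\[
A:=\|K_{b_*}f\|_\infty\le Cnq^{1+\alpha},\qquad\alpha=\frac1{10d+30}.
\]
Write $f=f_1+f_2$ with $f_1=\min(f,A)$. Then $0\le f_2\le|B_{b_*}|$, so that $\|f_2\|_2^2\le q$. Note also that $Q(b)\ge\max(q,s_b)$ on $I$.

\medskip\noindent{\bf a. Quadratic terms.}
We have $\|f_1\|_3^3\le CA$. By H\"older's inequality and Lemma~\ref{lem:kernel}~ii),
\[
\frac1{n^2}\int\frac{f^2}{v_b}\le\frac C{n^2}\bigl(A^{2/3}b^{-2d/3}+qb^{-d}\bigr)\le C\bigl(q^{2\alpha/3}q^{2/3}s_b^{4/3}+qs_b^2\bigr).
\]
Divide by $\max(q,s_b)^2$ and sum over the values $b=2^{-j}$ for which $I_j$ meets $I$. The corresponding $s_b$ form a geometric sequence bounded by $\Theta$. Lemma~\ref{lem:cv}~iii) gives
\[
\e\sup_{b\in I}\frac{U(K_b)^2+U(K_b^*K_b)^2}{Q(b)^2}\le C\bigl(q^{2\alpha/3}+q\log(\Theta/q)\bigr)\longrightarrow0.
\]

\noindent{\bf b. Linear terms.}
Let $g_b$ be either $K_bf-K_{b_*}f$ or $K_b^*B_b$, with $b\in I$. Then $\|g_b\|_2^2\le CQ(b)$. By Lemma~\ref{lem:kernel}~i) and~iii),
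\[
\|g_b\|_\infty\le A+2\|G_bf\|_\infty\le C\bigl(A+b^{-d/2}\sqrt q\bigr)\le Cnq^\alpha Q(b).
\]
It follows that
\[
\int g_b^2f\le A\|g_b\|_2^2+\|g_b\|_\infty\|g_b\|_2\|f_2\|_2\le Cnq^\alpha Q(b)^2.
\]
Bernstein's inequality yields, for $0<\varepsilon\le1$,
\begin{equation}\label{eq:bern}
\p\bigl(|\nu(g_b)|>\varepsilon Q(b)\bigr)\le2\exp(-c\varepsilon^2q^{-\alpha}).
\end{equation}
To make this uniform in $b$, parametrize $I$ by $\sigma=\sqrt{s_b}\le\sqrt\Theta$. We have $|\sigma\partial_\sigma g_b|\le CG_bf$, hence
\[
\e\,\nu(\partial_\sigma g_b)^2\le\frac C{n\sigma^2}\|G_bf\|_\infty\|G_bf\|_2\|f\|_2\le C.
\]
Thus $J=\int\nu(\partial_\sigma g_b)^2d\sigma$ is bounded in probability. Cut the range of $\sigma$ into $O(q^{-3})$ closed intervals of length at most $q^3$. On each of them the oscillation of $\nu(g_b)$ is at most $J^{1/2}q^{3/2}=o_\p(q)$. Apply \eqref{eq:bern} at a minimizer of $Q$ in each interval. Since $q^{-3}\exp(-c\varepsilon^2q^{-\alpha})\to0$, we get $\sup_I|\nu(g_b)|/Q(b)\to0$ in probability.

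\medskip\noindent{\bf c. Conclusion.}
Steps a and b show that $\p(\Delta_\varepsilon=0)\to1$ for every $\varepsilon>0$. Recall that $1/n=o(q)$. By Lemma~\ref{lem:cv}~ii), with probability tending to one, any minimizer $\tilde b$ of $\CV$ on $I$ satisfies $\ISE(\tilde b)\le(1+C\varepsilon)\inf_I\ISE$.

It remains to treat $b\notin I$. On $\mathcal E$, these bandwidths satisfy $\|\hat f_b\|_2^2\ge c\Theta$, whereas $\ISE(1)\le C$. Hence $\inf_I\ISE=\inf_{(0,1]}\ISE$ on $\mathcal E$ if $\Theta$ is large. By Lemma~\ref{lem:cv}~i) and~iv) and Markov's inequality,
\[
\p(\hat b\notin I,\ \mathcal E)\le\sum_{j:\,I_j\not\subset I}\p(Y_j\ge cs_{2^{-j}})\le C/\Theta.
\]
Since $\Theta$ and $\varepsilon$ are arbitrary, the theorem follows.

\subsection{Proofs of Theorems~\ref{th:oracle} and~\ref{th:minimax}}

\noindent\textit{Proof of Theorem~\ref{th:oracle}.}
Take $I=[n^{-\kappa},1]$. We have $\ISE\le Cn^{\kappa d}$ on $I$, so that $\mathcal E^c$ contributes at most $C/n$. By Lemma~\ref{lem:cv}~ii), applied with a small multiple of $\varepsilon$, it is enough to prove that $\e\Delta_\varepsilon\le C\log n/(\varepsilon n)$. We compare each of the four terms of $W$ with $\varepsilon Q/4$.

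As $f\le M$, the bound of Lemma~\ref{lem:cv}~iii) is at most $Cs_b/n$. Since $(z-u)_+\le z^2/(4u)$ for $u>0$,
\[
\e\sup_{b/2\le b'\le b}\bigl(|U(H_{b'})|-\varepsilon s_b/4\bigr)_+\le\frac C{\varepsilon n},
\]
and $O(\log n)$ such intervals cover $I$.

For the linear terms, we now have $\|g_b\|_\infty+\|b\partial_bg_b\|_\infty\le C$ and $\int g_b^2f\le CQ(b)$. Bernstein's inequality gives, for all $u>0$,
\[
\p\Bigl(|\nu(g_b)|>\frac{\varepsilon Q(b)}4+\frac{Cu}{\varepsilon n}\Bigr)\le2e^{-u}.
\]
Cut the range of $\log b$ into $O(n\log n)$ intervals of length at most $1/n$. On each of them $\nu(g_b)$ varies by at most $C/n$. Apply the last inequality at a minimizer of $Q$ in each interval, take a union bound and integrate in $u$. This proves the oracle inequality.

The densities of $\Sigma(\beta,L)$ are uniformly bounded, and so are their gradients if $\beta>1$ (Bertin et al., 2023, Remark~A1). The mean of $K_{t,b}$ is $t+O(b)$. For $\beta\le2$, Taylor's formula and Lemma~\ref{lem:kernel}~iv) therefore give $\|B_b\|_\infty\le Cb^{\beta/2}$. The integrated variance is at most $n^{-1}\int D_bf\le Cs_b$. The choice $b=n^{-2/(2\beta+d)}$, which lies in $I$ if $\kappa\ge2/d$, proves the last assertion.

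\medskip\noindent\textit{Proof of Theorem~\ref{th:minimax} i).}
Let $\kappa\ge2/d$. On $\{\hat b\ge n^{-\kappa}\}$ we may take $\hat b_\kappa=\hat b$. By Theorem~\ref{th:oracle}, this event contributes $O(\varphi_n(\beta)^p)$ to $\e\|\hat f_{\hat b}-f\|_p^p$.

We have $\|\hat f_b\|_1\le C$ and $\|g\|_p^p\le\|g\|_1^{2-p}\|g\|_2^{2p-2}$. Hence $\|\hat f_{\hat b}-f\|_p^p\le CY_j^{p-1}$ on $\{\hat b\in I_j\}$. Moreover $\|\hat f_b\|_2^2\ge D_b(X_1)/n^2$, so that Lemma~\ref{lem:kernel}~v) gives
\[
\p(\hat b\in I_j)\le\p(\min X_1<2^{-j})+\p(Y_j\ge cn^{-2}2^{jd/2})\le Cn^22^{-j/2}.
\]
By H\"older's inequality, the event $\{\hat b<n^{-\kappa}\}$ contributes at most
\[
C\sum_{j:\,2^{-j}\le2n^{-\kappa}}(\e Y_j)^{p-1}\bigl(n^22^{-j/2}\bigr)^{2-p}\le Cn^{(2-\kappa/2)(2-p)}.
\]
As $p<2$, this is $O(1/n)$ when $\kappa$ is large enough.

\medskip\noindent\textit{Proof of Theorem~\ref{th:minimax} ii).}
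Each $\hat f_b$ is bounded, so the result is clear if $f\notin L^2$. Otherwise it suffices to show that $\e\|\hat f_{\hat b}\|_2^2=\infty$. By assumption, the variable $h(X_1)$ is unbounded. So, with positive probability, $(X_1,X_3,\dots,X_n)$ takes a value $(x_1,x_3,\dots,x_n)$ with the following properties: all the points are interior, $x_1$ is a Lebesgue point of $f$ with $f(x_1)>0$, and
\[
\sum_{k\ge3}\sqrt{h(x_k)}\le\frac14\sqrt{h(x_1)}.
\]
Fix such a value. Constants may now depend on it and on $n$. Let $X_2=x_1+y$, with $y\to0$, and take $b=\lambda|y|^2$. By \eqref{eq:KL} below and Lemma~\ref{lem:kernel}~vi), a large fixed $\lambda$ makes both $K_{x_1,b}(X_2)$ and $K_{X_2,b}(x_1)$ at least $0.95\,K_{x_1,b}(x_1)$ for small $y$. We also have $\|\hat f_b\|_2\le n^{-1}\sum_kD_b(X_k)^{1/2}$. Therefore
\[
\CV(b)\le\frac{K_{x_1,b}(x_1)}{n^2}\Bigl\{2^{-d/2}\Bigl(\frac94\Bigr)^2-3.8+o(1)\Bigr\}\le-c|y|^{-d},
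\]
because $2^{-1/2}(9/4)^2<3.6$. On the other hand, the observations stay in a compact subset of the interior, so that $\CV(b')\ge-Cb'^{-d/2}$ for all $b'$. This forces $\hat b^{-d/2}\ge c|y|^{-d}$, and Lemma~\ref{lem:kernel}~v) gives $\|\hat f_{\hat b}\|_2^2\ge c|y|^{-d}$.

Finally, the integral $\int_{|y|\le r}|y|^{-d}f(x_1+y)dy$ stays bounded away from $0$ as $r\to0$, hence it is infinite. Fubini's theorem concludes the proof.

\subsection{Proof of Theorem~\ref{th:lower}}

We use $(t_1,\dots,t_d)$ as coordinates. Fix a closed ball in the interior of $\cS$, and a smooth density supported in it. Take $L$ larger than the H\"older constant of this density. Let $\mathcal F$ be the set of members of $\Sigma(\beta,L)$ which vanish outside the ball. This set is compact for the uniform norm. Its smooth members with H\"older constant less than $L$ are dense: contract toward the center, mollify, and mix with the fixed density. On the ball $K_{t,b}\le Cb^{-d/2}$, so that Rosenthal's inequality gives
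\begin{equation}\label{eq:ros}
\bigl(\e_f\|\hat f_b-K_bf\|_p^p\bigr)^{1/p}\le C\sqrt{s_b}\qquad\text{for }f\in\mathcal F\text{ and }s_b\le1.
\end{equation}

Suppose that the first assertion is false. Then $\mathcal F=\bigcup_N\mathcal F_N$, where $\mathcal F_N$ is the set of $f\in\mathcal F$ for which \eqref{eq:low1} fails for all $n\ge N$. These sets are closed, because $R_n(\tilde f_n,\cdot)$ is lower semicontinuous by Fatou's lemma and each $R_n(\hat f_b,\cdot)$ is continuous. By Baire's theorem, some $\mathcal F_N$ is a neighborhood in $\mathcal F$ of a smooth density $f_0$ with H\"older constant less than $L$.

The first two Dirichlet moments and Lemma~\ref{lem:kernel}~iv) give $K_bf_0=f_0+b\psi+o(b)$ uniformly, where
\[
\psi=\sum_{i=1}^d\bigl(1-(d+1)t_i\bigr)\partial_if_0+\frac12\sum_{i,j=1}^d(t_i\delta_{ij}-t_it_j)\partial_i\partial_jf_0.
\]
This operator is uniformly elliptic on the ball, so $\psi\not\equiv0$ by the maximum principle. Also $\psi=0$ almost everywhere on $\{f_0=0\}$.

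Since $\beta<1$, we can choose $\theta$ and then $\theta'$ such that
\[
\frac{2\beta}{4\beta+d}<\theta<\min\Bigl(a,\frac2{4+d}\Bigr),\qquad\frac{2-4\theta}d<\theta'<\frac\theta\beta.
\]
From now on $b=n^{-\theta}$ and $k=\lceil n^{\theta'}\rceil$. Then $\theta'>\theta$, and
\begin{equation}\label{eq:scales}
\sqrt{s_b}=o(b),\qquad kb\to\infty,\qquad bk^\beta\to0,\qquad n^2b^4k^{-d}\to0.
\end{equation}

\noindent{\bf a. The perturbation.}
There is a Lipschitz $1$-periodic function $y$ such that $\int_0^1y=0$ and $\|y\|_p>\gamma\|y-1\|_p$, with norms taken on $[0,1]$. Indeed, in the definition of $\gamma_p$ we may restrict $Y$ to Lipschitz periodic functions with nonzero mean. We scale $Y$ so that its mean is $-1$ and set $y=Y+1$.

Let $\psi_0$ be continuous with compact support in $\{f_0>0\}$, and let $m\ge2$ be an integer. For $u\in[0,1]^d$, set $\chi(u)=\prod_i\min\{1,mu_i,m(1-u_i)\}$. Define a random function $w$ by
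\[
w(z+u/k)=b\,\psi_0(z)\,\chi(u)\,y(mu_1+\omega_z),\qquad z\in k^{-1}\mathbb Z^d,\quad u\in[0,1]^d,
\]
where the $\omega_z$ are independent and uniform on $[0,1]$. At each point, $w$ has expectation zero. Its integral over each cube $z+[0,1/k]^d$ is zero for every $\omega$, because the translates of the first factor of $\chi$ by multiples of $1/m$ have a constant sum. Its H\"older constant is $O(bk^\beta)$. Hence, for large $n$ and all $\omega$, the function $f_\omega=f_0+w$ is a density which belongs to $\mathcal F_N$.

For $v\in\{0,1\}$, we have $\int|\chi(u)y(mu_1+\omega_z)-v|^pdu=\|y-v\|_p^p+O(1/m)$. Fix $m$ large and $\psi_0$ close to $\psi$ in $L^p$. By Riemann sums, there are constants $\ell_1>\gamma\ell_2$ such that, for large $n$ and all $\omega$,
\begin{equation}\label{eq:gap}
\|w\|_p\ge\ell_1b,\qquad\|w-b\psi\|_p\le\ell_2b.
\end{equation}

\noindent{\bf b. The beta kernel estimator.}
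On each cube where $w$ is not identically zero, $\log K_{t,b}$ varies by $O(1/(kb))$. Since $w$ has integral zero there, $\|K_bw\|_\infty=o(b)$. Thus $K_bf_\omega-f_\omega=b\psi-w+o(b)$. With \eqref{eq:ros}, \eqref{eq:scales} and \eqref{eq:gap}, we obtain, uniformly in $\omega$,
\begin{equation}\label{eq:good}
R_n(\hat f_b,f_\omega)\le(\ell_2+o(1))b,\qquad\|\hat f_b-f_\omega\|_p\le(\ell_2+o_\p(1))b\quad\text{under }f_\omega.
\end{equation}

\noindent{\bf c. An arbitrary estimator.}
We use the classical second moment computation (Ingster and Suslina, 2003). Let $w'$ be an independent copy of $w$, and let $\zeta_z$ be the integral of $ww'/f_0$ over the cube indexed by $z$. These $O(k^d)$ variables are independent, centered and bounded by $Cb^2k^{-d}$. Consider the mixture over $\omega$ of the laws of the sample. Its likelihood ratio with respect to $\p_{f_0}$ has second moment
\[
\e\Bigl(1+\sum_z\zeta_z\Bigr)^n\le\prod_z\e\,e^{n\zeta_z}\le\exp(Cn^2b^4k^{-d})\longrightarrow1.
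\]
So the total variation distance between the mixture and $\p_{f_0}$ tends to $0$.

At $f_0$, the bandwidth $n^{-2/(4+d)}$ has risk $O(n^{-2/(4+d)})=o(b)$. Since $f_0\in\mathcal F_N$ and $\theta<a$, it follows that $R_n(\tilde f_n,f_0)=o(b)$. Fix $0<\delta<\ell_1-\gamma\ell_2$. The event $\Omega_n=\{\|\tilde f_n-f_0\|_p\le\delta b\}$ has probability $1-o(1)$ under $f_0$, hence also under $f_\omega$ for some $\omega=\omega(n)$. On this event, $\|\tilde f_n-f_\omega\|_p\ge(\ell_1-\delta)b$. In view of \eqref{eq:good}, inequality \eqref{eq:low1} holds at $f_\omega$ for large $n$. This contradicts $f_\omega\in\mathcal F_N$.

For the second assertion, define $\mathcal F_N$ by the failure of \eqref{eq:low2}. It is again closed by Fatou's lemma. Now $f_0\in\mathcal F_N$ gives $\p_{f_0}(\Omega_n)\ge2/3-o(1)$. The same argument shows that the probability in \eqref{eq:low2} is at least $2/3-o(1)$ at some $f_\omega$, which is again a contradiction.

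\subsection{Proof of Theorem~\ref{th:upper}}

Set $\Lambda=\log n$, $m=\lfloor n/\Lambda\rfloor$ and $p_*=\max(2,p)$. We assume that $n$ is large, so that $f\le\Lambda$. Compute the estimators $\hat f_b$ from the first $n-m$ observations. As $\|b\partial_b\hat f_b\|_\infty\le Cb^{-d}$, there is a deterministic grid $(b_j)$ of at most $n^C$ points such that every $\hat f_b$ with $n^{-4}\le b\le1$ is uniformly within $1/n$ of some $\hat f_{b_j}$. Set
\[
g_j=\min(\hat f_{b_j},\Lambda),\qquad r=\min_j\|g_j-f\|_p.
\]
We condition on these observations. Set $T=\lceil\Lambda^{p+3}\rceil$. From the remaining observations form $T\lceil\Lambda\rceil$ disjoint batches, each of size $m'\ge n\Lambda^{-C}$. The iteration below is related to the multicalibration algorithm of H\'ebert-Johnson, Kim, Reingold and Rothblum (2018) and to the adaptive algorithm of Bousquet et al.\ (2019).

\medskip\noindent{\bf a. Testing a function.}
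Let $\mathcal G$ be the set of measurable functions from $\cS$ to $[0,\Lambda]$. For $g\in\mathcal G$ and each $j$, partition $\cS$ according to the sign of $g-g_j$ and to the position of $|g-g_j|$ among the numbers $(1+1/\Lambda)^l/n$, $l\ge0$. This partition has at most $C\Lambda^2$ cells. Let $\Pi$ be the operator of averaging over the cells. Then
\begin{equation}\label{eq:Pi}
|(1-\Pi)(g-g_j)|\le\frac{|g-g_j|}\Lambda+\frac1n,\qquad\|(1-\Pi)u\|_p\le\gamma_p\|u\|_p\quad\text{for }u\in L^p.
\end{equation}
The second inequality is the definition of $\gamma_p$, applied in each cell.

Take an unused batch, with empirical measure $\mu$, and set $\lambda=\Lambda^3/m'$. Let $\mathcal C(g)$ be the closed convex set of all $g'\in\mathcal G$ such that
\[
\Bigl|\int_Vg'-\mu(V)\Bigr|\le\sqrt{\lambda|V|}+\lambda
\]
for all cells $V$ of all these partitions, where $|V|$ is the measure of $V$. By Bernstein's inequality, $f\in\mathcal C(g)$ except with conditional probability at most $n^Ce^{-\Lambda^2/2}$. We work on the event where this holds for every batch. The estimator will lie in $\mathcal G$, so the complementary event adds at most $1/n$ to the risk.

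If $g'\in\mathcal C(g)$, then
\[
\Bigl|\int_V(g'-f)\Bigr|\le\min\bigl(\Lambda|V|,\ 2\sqrt{\lambda|V|}+2\lambda\bigr)\le4\Lambda\sqrt{\lambda|V|}.
\]
Thus $\|\Pi(g'-f)\|_2^2\le C\Lambda^4\lambda$. Since $|\Pi(g'-f)|\le\Lambda$, we get $\|\Pi(g'-f)\|_p\le\tau$, where $\tau=\Lambda^Cn^{-1/p_*}$. Choose $j$ such that $\|g_j-f\|_p=r$ and write
\[
f-g=(1-\Pi)(f-g_j)+(1-\Pi)(g_j-g)+\Pi(f-g')+\Pi(g'-g).
\]
Using \eqref{eq:Pi} and $\|g_j-g\|_p\le r+\|f-g\|_p$, we obtain
\begin{equation}\label{eq:cert}
\|f-g\|_p\le(\gamma_p+C/\Lambda)r+C\tau+2\|g'-g\|_p\qquad\text{for all }g'\in\mathcal C(g).
\end{equation}

\noindent{\bf b. The estimator.}
We need a function $g$ which is close to $\mathcal C(g)$. Set $\bar p=p+1/\Lambda$. For $|u|\le\Lambda$, interpolation gives $\|u\|_p\le\|u\|_{\bar p}\le C(\|u\|_p+1/n)$. The modulus of convexity of $L^{\bar p}$ at $\varepsilon$ is at least $(\bar p-1)\varepsilon^2/8$ if $\bar p\le2$, and at least $(\varepsilon/2)^{\bar p}/\bar p$ otherwise (see Ball, Carlen and Lieb, 1994). In both cases it is at least $c\varepsilon^{p+1}/\Lambda$.

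Start from $u_0\in\mathcal G$. For $0\le l<T$, let $u_{l+1}$ be the point of $\mathcal C(u_0)\cap\dots\cap\mathcal C(u_l)$ nearest to $u_0$ in $L^{\bar p}$. If this set is empty, which does not happen on our event, stop and set $\tilde f_n=1$. The distances $\delta_l=\|u_l-u_0\|_{\bar p}$ are nondecreasing and bounded by $\delta=\|f-u_0\|_{\bar p}$. The midpoint of $u_l$ and $u_{l+1}$ satisfies the constraints defining $u_l$, so its distance from $u_0$ is at least $\delta_l$. If $\|u_{l+1}-u_l\|_{\bar p}>\delta/\Lambda$, uniform convexity therefore gives
\[
\delta_{l+1}-\delta_l\ge\frac{c\,\delta_{l+1}}\Lambda\Bigl(\frac\delta{\Lambda\delta_{l+1}}\Bigr)^{p+1}\ge c\,\delta\Lambda^{-p-2}.
\]
This cannot happen $T$ times. Let $g$ be the function $u_l$ for which $\|u_{l+1}-u_l\|_{\bar p}$ is smallest. By \eqref{eq:cert},
\[
\|f-g\|_p\le(\gamma_p+C/\Lambda)r+C\tau+\frac C\Lambda\|f-u_0\|_p.
\]
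Run this procedure $\lceil\Lambda\rceil$ times, first from the constant $1$ and then from the previous output. Let $\tilde f_n$ be the last output. Iterating the last inequality gives $\|\tilde f_n-f\|_p\le(\gamma_p+C/\Lambda)r+C\tau$. Therefore
\begin{equation}\label{eq:split}
R_n(\tilde f_n,f)\le(\gamma_p+C/\Lambda)\inf_{n^{-4}\le b\le1}R_{n-m}(\hat f_b,f)+C\tau.
\end{equation}

\noindent{\bf c. Return to the full sample.}
Fix $b$, and write $R_k$ for the risk of $\hat f_b$ based on $k$ observations. Let $S_k(t)=\sum_{i\le k}\{K_{t,b}(X_i)-K_bf(t)\}$ and $N_k=(\e\|S_k\|_p^p)^{1/p}$. As in Bertin and Klutchnikoff (2011), Jensen's inequality gives $\|B_b\|_p\le R_n$ and $N_n\le2nR_n$. For i.i.d.\ centered variables $Z_1,\dots,Z_l$, the Marcinkiewicz--Zygmund inequality gives
\[
\e\Bigl|\sum_iZ_i\Bigr|^p\ge c\,\e\Bigl(\sum_iZ_i^2\Bigr)^{p/2}\ge c\,l^{p/p_*}\e|Z_1|^p.
\]
Apply it to blocks of $k$ observations. As $N_k$ is nondecreasing in $k$, we get
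\begin{equation}\label{eq:MZ}
N_n\ge c(n/k)^{1/p_*}N_k,\qquad1\le k\le n.
\end{equation}
By the triangle inequality, $(n-m)R_{n-m}\le nR_n+m\|B_b\|_p+N_m$. With \eqref{eq:MZ}, this shows that $R_{n-m}\le(1+o(1))R_n$ uniformly in $b$.

For an estimator based on $k$ observations, Lemma~\ref{lem:kernel}~iii) with exponent $1/2$ gives
\begin{equation}\label{eq:tiny}
\|\hat f_b-f\|_1\ge1-\int\min(f,\hat f_b)\ge1-\|f\|_\infty^{1/2}\int\hat f_b^{1/2}\ge1-C(kb^{d/2})^{1/2}.
\end{equation}
So the bandwidths $b<n^{-4}$ have risk at least $1-o(1)$, whereas $\inf_bR_n\to0$. They do not affect the infimum, and \eqref{eq:split} proves the first assertion.

Now let $p\le2$, and let $f$ be non-uniform. Set $\theta=1/(8d+24)$. If $b\ge n^{-\theta}$, then \eqref{eq:sat} gives
\[
R_n\ge\|B_b\|_1\ge\|B_b\|_2^2/\|f\|_\infty\ge cn^{-1/4}.
\]
If $b<n^{-\theta}$, take $k=\lfloor n^{\theta d/4}\rfloor$. Uniformly in such $b$, we have $R_k\ge1-o(1)$ by \eqref{eq:tiny}, and $\|B_b\|_p\to0$. Hence $N_k\ge k/2$, and \eqref{eq:MZ} gives $R_n\ge c(k/n)^{1/2}$. In both cases $R_n\ge n^{-1/2+c}$ for large $n$. Thus $\tau=o(\inf_bR_n)$, which proves the second assertion.

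\subsection{Proof of Lemma~\ref{lem:kernel}}

Since $\sqrt{t_i+b}\le\sqrt{x_i+b}+\rho(t,x)$, we have
\begin{equation}\label{eq:doubling}
v_b(t)\le\bigl(1+\rho(t,x)/\sqrt b\bigr)^{d+1}v_b(x).
\end{equation}
In a bound of the form $G_b$, the factors $v_b(t)$ and $v_b(x)$ can thus be exchanged at the cost of changing the constants. For $a>0$, we also have
\begin{equation}\label{eq:volume}
\int e^{-a\rho(t,x)^2/b}dx\le C_av_b(t).
\end{equation}
To see this, omit an index for which $t_i\ge1/(d+1)$, and integrate each of the other coordinates over $(0,\infty)$. These two facts give the integral bound of~iii). Its consequences follow from Schur's test and the Cauchy--Schwarz inequality. For~ii), split $\cS$ according to the largest coordinate and integrate the other $d$ coordinates separately.

Let $\mathcal K(t,x)=\sum_it_i\log(t_i/x_i)$ and $\ell(z)=\log\Gamma(z+1)-z\log z+z$. Then
\begin{equation}\label{eq:KL}
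K_{t,b}(x)=K_{t,b}(t)e^{-\mathcal K(t,x)/b},\qquad\rho(t,x)^2\le\mathcal K(t,x)\le\sum_i\frac{(t_i-x_i)^2}{x_i},
\end{equation}
and
\[
K_{t,b}(t)=\frac1{d!}\prod_{j=1}^d\Bigl(\frac1b+j\Bigr)\exp\Bigl\{\ell(1/b)-\sum_{i=0}^d\ell(t_i/b)\Bigr\}.
\]
By Stirling's expansions of $\log\Gamma$ and of its derivative, $\ell(z)-\frac12\log(1+z)$ and $z\ell'(z)$ are bounded on $(0,\infty)$. Hence
\[
c\le v_b(t)K_{t,b}(t)\le C,\qquad b\partial_b\log K_{t,b}(x)=\mathcal K(t,x)/b+O(1).
\]
With \eqref{eq:doubling}, this proves~i) for $K_b$ and $K_b^*$. For $K_b^*K_b$, use in addition \eqref{eq:volume} and $\rho(x,y)^2\le2\rho(t,x)^2+2\rho(t,y)^2$.

The moment bound of~iv) follows from \eqref{eq:volume}, \eqref{eq:KL} and $|t-x|\le2\rho(t,x)$. It gives $K_bg\to g$ uniformly for continuous $g$, and~iii) extends the convergence to $L^p$.

For~v), suppose that $x_0$ is the largest coordinate of $x$. Consider the points $t$ such that $|t_i-x_i|\le c\sqrt{bx_i}$ for $1\le i\le d$. If $c$ is small enough in terms of $a$ and $d$, they belong to $\cS$ and satisfy $\mathcal K(t,x)\le Cb$. They form a set of measure at least $c_av_b(x)$, on which $K_{t,b}(x)\ge c/v_b(x)$. Hence $D_b(x)\ge c_a/v_b(x)\ge c_ab^{-d/2}$.

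Finally, vi) follows from Stirling's formula and Laplace's method. Indeed, the Hessian of $\mathcal K(\cdot,x)$ at $x$, in the coordinates $(t_1,\dots,t_d)$, has determinant $h(x)^2$.

\subsection{Proof of Lemma~\ref{lem:bias}}

Set $F=K_bf$. Both inequalities rest on the identity $K_bF-F=K_bB_b$.

\medskip\noindent\textit{Proof of \eqref{eq:sat}.}
Let $\Lip$ denote the Lipschitz constant for the $\ell^1$ distance on $\cS$. Differentiating the kernel gives the crude bound $|\nabla_tK_{t,b}(x)|\le Cb^{-d-2}(1+\sum_i|\log x_i|)$. Thus $\Lip(K_bg)\le Cb^{-d-2}\|g\|_2$ for $g\in L^2$. In particular, $F$ is Lipschitz.

Suppose that $t'$ is obtained from $t$ by moving a mass $\delta$ from one coordinate to another. Represent $\xi\sim K_{t,b}$ as a vector of independent gamma variables divided by their sum. Moving an independent gamma summand of shape $\delta/b$ between the two coordinates produces $\xi'\sim K_{t',b}$, and
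\[
\e|\xi-\xi'|_1=\frac{2\delta/b}{1/b+d+1}=\frac{|t-t'|_1}{1+(d+1)b}.
\]
Any two points are joined by such moves, with total length equal to their distance. So $\Lip(K_bF)\le\Lip(F)/(1+(d+1)b)$. Since $F=K_bF-K_bB_b$, we obtain $\Lip(F)\le Cb^{-d-3}\|B_b\|_2$. The constant nearest to $f$ in $L^2$ is $1$, hence $\|f-1\|_2\le\|B_b\|_2+2\Lip(F)$. This gives \eqref{eq:sat}.

\medskip\noindent\textit{Proof of \eqref{eq:peak}.}
Let $a_0\ge1$ be a constant to be chosen, and let $\lambda\ge1$ satisfy $a_0\lambda b\le1/4$. Define the corners $V_i=\{t:t_i\ge1-\lambda b\}$. Outside the corners, the second largest coordinate is at least $\lambda b/d$, so that $v_b\ge cb^d\sqrt\lambda$. By Lemma~\ref{lem:kernel}~iii),
\begin{equation}\label{eq:outside}
F\le Cb^{-d/2}\lambda^{-1/4}\quad\text{outside the corners.}
\end{equation}
The same lemma gives $\|K_bB_b\|_\infty\le\delta$, where $\delta=Cb^{-d/2}(\|B_b\|_2+b)$.

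Suppose that $F$ attains its maximum in a corner, say $V_0$. Set $u(t)=1-t_0$ and
\[
\Psi=u-\frac{u^2}{a_0\lambda b}.
\]
Then $\Psi\ge0$ on $V_0$, $\Psi<0$ on the other corners, and $\Psi\le a_0\lambda b$ everywhere. If $\xi\sim K_{t,b}$, then $u(\xi)$ has the beta distribution with parameters $u(t)/b+d$ and $t_0/b+1$. On $V_0$, this gives
\[
K_bu-u=\frac{b(d-(d+1)u)}{1+(d+1)b}\ge\frac b6,\qquad K_b(u^2)-u^2\le\bigl(u+(d+1)b\bigr)^2-u^2\le C\lambda b^2.
\]
We can therefore fix $a_0=a_0(d)$ such that $K_b\Psi-\Psi>b/8$ on $V_0$.

Let $t^*$ maximize $\Phi=F+8\delta\Psi/b$ on $\cS$. Then $\Phi(t^*)\ge\|F\|_\infty$ and $K_b\Phi(t^*)\le\Phi(t^*)$. On $V_0$ we have $K_b\Phi-\Phi>-\delta+\delta=0$, so $t^*\notin V_0$. On the other corners we have $\Phi<\|F\|_\infty$. Hence $t^*$ lies outside the corners, and
\[
\|F\|_\infty\le\Phi(t^*)\le Cb^{-d/2}\bigl\{\lambda^{-1/4}+\lambda(\|B_b\|_2+b)\bigr\}.
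\]
By \eqref{eq:outside}, the same bound on $\|F\|_\infty$ holds when the maximum of $F$ is not in a corner. If $\|B_b\|_2+b$ is small, the choice $\lambda=(\|B_b\|_2+b)^{-4/5}$ is allowed and gives \eqref{eq:peak}. Otherwise \eqref{eq:peak} follows from Lemma~\ref{lem:kernel}~iii).

\subsection{Proof of Lemma~\ref{lem:cv}}

By the Cauchy--Schwarz inequality, $\p(\min X_1<a)\le C\|f\|_2\sqrt a$. Choose $a$ such that this is at most $1/4$. Let $\mathcal E$ be the event that $\min X_k\ge a$ for at least half of the observations. Hoeffding's inequality gives $\p(\mathcal E^c)\le e^{-n/8}$.

\medskip\noindent\textit{Proof of i).}
The kernel is nonnegative, so $\|\hat f_b\|_2^2\ge n^{-2}\sum_kD_b(X_k)$. On $\mathcal E$ this is at least $cs_b$, by Lemma~\ref{lem:kernel}~v).

\medskip\noindent\textit{Proof of ii).}
Expanding the squares gives
\begin{align*}
\CV(b)+\|f\|_2^2&=\ISE(b)-2U(K_b)-2\nu(K_bf),\\
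\ISE(b)&=\|B_b\|_2^2+2\nu(K_b^*B_b)+\frac{n-1}nU(K_b^*K_b)+\frac1{n^2}\sum_k\|K_b(\cdot,X_k)-K_bf\|_2^2.
\end{align*}
The $k$th term of the last sum is at least $D_b(X_k)/2-\|K_bf\|_2^2$. Hence $\ISE(b)\ge cQ(b)-2W(b)-C/n$ on $\mathcal E$. For small $\varepsilon$, it follows that
\[
Q(b)\le C\bigl(\ISE(b)+\Delta_\varepsilon+1/n\bigr),\qquad b\in I.
\]
This proves the second inequality of~ii). The first identity and $\CV(\tilde b)\le\CV(b)$ give, for $b\in I$,
\[
\ISE(\tilde b)\le\ISE(b)+2W(\tilde b)+2W(b)\le\ISE(b)+2\varepsilon\bigl(Q(\tilde b)+Q(b)\bigr)+4\Delta_\varepsilon.
\]
Inserting the bound on $Q$ and rearranging proves the first inequality.

\medskip\noindent\textit{Proof of iii).}
Suppose that $|H|\le G_b$. The statistic $U(H)$ is degenerate and $G_b$ is symmetric. Using $2f(t)f(x)\le f(t)^2+f(x)^2$, we get
\[
\e U(H)^2\le\frac C{n^2}\iint G_b(t,x)^2f(t)f(x)\,dt\,dx\le\frac C{n^2}\int\frac{f^2}{v_b}.
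\]
The supremum in~iii) is at most the square of $|U(H_b)|+\int_{b/2}^b|U(b'\partial_{b'}H_{b'})|\,db'/b'$. Lemma~\ref{lem:kernel}~i) and Minkowski's inequality give the result.

\medskip\noindent\textit{Proof of iv).}
Set
\[
Y_j=1+\frac1{n(n-1)}\sum_{k\ne l}G_{2^{-j}}(X_k,X_l).
\]
Then $\e Y_j\le1+C\|f\|_2^2$. If $\hat b\in I_j$, we have $\|\hat f_{\hat b}\|_2^2\le\CV(\hat b)+2Y_j$. Since $\CV(\hat b)\le\CV(1)\le C$, this completes the proof.

\section*{References}
\begin{description}
\item Aitchison, J. and Lauder, I. J. (1985). Kernel density estimation for compositional data. {\it J. Roy. Statist. Soc. Ser. C}, {\bf 34}, 129--137.
\item Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. {\it Invent. Math.}, {\bf 115}, 463--482.
\item Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. {\it J. Multivariate Anal.}, {\bf 195}, 105158. arXiv:2112.03217.
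\item Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. {\it J. Statist. Plann. Inference}, {\bf 141}, 2287--2297. arXiv:1001.2477.
\item Bertin, K. and Klutchnikoff, N. (2014). Adaptive estimation of a density function using beta kernels. {\it ESAIM Probab. Stat.}, {\bf 18}, 400--417.
\item Bouezmarni, T. and Rombouts, J. V. K. (2010). Nonparametric density estimation for multivariate bounded data. {\it J. Statist. Plann. Inference}, {\bf 140}, 139--152.
\item Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. {\it Proc. 32nd Conference on Learning Theory}, 318--341.
\item Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. {\it Biometrika}, {\bf 71}, 353--360.
\item Chan, S.-O., Diakonikolas, I., Servedio, R. A. and Sun, X. (2014). Near-optimal density estimation in near-linear time using variable-width histograms. {\it Adv. Neural Inf. Process. Syst.}, {\bf 27}.
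\item Chen, S. X. (1999). Beta kernel estimators for density functions. {\it Comput. Statist. Data Anal.}, {\bf 31}, 131--145.
\item Devroye, L. and Lugosi, G. (1996). A universally acceptable smoothing factor for kernel density estimates. {\it Ann. Statist.}, {\bf 24}, 2499--2512.
\item Franchetti, C. (1990). The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. {\it Boll. Un. Mat. Ital. B (7)}, {\bf 4}, 803--821.
\item Goldenshluger, A. (2009). A universal procedure for aggregating estimators. {\it Ann. Statist.}, {\bf 37}, 542--568.
\item Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\it Ann. Statist.}, {\bf 39}, 1608--1632.
\item H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. {\it Proc. 35th International Conference on Machine Learning}, 1939--1948.
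\item Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York.
\item Lerasle, M., Magalh\~aes, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In {\it High Dimensional Probability VII}, 425--460. Birkh\"auser, Cham.
\item M\'ori, T. F. (2009). Sharp inequalities between centered moments. {\it J. Inequal. Pure Appl. Math.}, {\bf 10}, no. 4, Article 99.
\item Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. {\it Scand. J. Statist.}, {\bf 9}, 65--78.
\item Silverman, B. W. (1986). {\it Density Estimation for Statistics and Data Analysis.} Chapman and Hall, London.
\item Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. {\it Ann. Statist.}, {\bf 12}, 1285--1297.
\end{description}

\end{document}
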